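# Nonparametric estimation in fluctuation theory: the empirical Wiener–Hopf factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the ladder height distributions of a random walk, and their renewal functions, by substituting the empirical distribution of $n$ observed steps. For every step distribution other than the unit mass at zero, the error on bounded intervals is $O_P(n^{-1/2}\log^{3/2}n)$, and it need not be $O_P(n^{-1/2})$. If the step distribution is arithmetic or satisfies a weak Diophantine condition, we obtain a functional limit theorem on bounded intervals at rate $n^{-1/2}$, with no assumption on moments or drift. Within this class the limit is Gaussian and the ordinary bootstrap is consistent, except when the steps have mean zero and finite variance, in which case both properties fail. Resampling $o(n)$ observations is consistent throughout the class. With finite variance, the limit theorem for the ladder height distributions holds on the whole half-line.

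## 1. Introduction

A gambler who wins one unit with probability $p$, and otherwise loses one, will at some time be ahead with probability $\min\{1,p/(1-p)\}$. For a general random walk $S_k=X_1+\dots+X_k$ with step distribution $F$, this number is replaced by the possibly defective law of the first positive sum, the ascending ladder height distribution. Together with its descending counterpart it gives the Wiener–Hopf factorization of $F$. Overshoots in sequential tests, ruin probabilities, waiting times in the single-server queue and walks conditioned to stay positive are all described by the two factors and their renewal functions; see Feller (1971), Chapters XII and XVIII.

We consider the estimation of these objects from a sample of steps. Grübel and Pitts (1993) proposed treating a stochastic model as a functional of $F$ and evaluating it at the empirical distribution. They carried this out for the renewal function of a walk with positive mean, obtaining asymptotic normality and bootstrap bands when a moment of order greater than four is finite. Pitts (1994) treated the stable queue, where the mean is negative. Related work is discussed in subsection 4.2.

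These analyses need a drift, whereas the factorization exists for every walk. The gambler's formula has a corner at $p=1/2$, so differentiability cannot hold everywhere. One might expect further trouble from oscillating walks with heavy tails, since the fitted walk has bounded steps and typically drifts to $+\infty$ or $-\infty$. We show that, on bounded intervals, there is none. If we set aside certain laws that are extremely close to being arithmetic, the only singularity is a corner of the same kind as the gambler's, and it occurs exactly at the laws with mean zero and finite variance.

Two ingredients take the place of differentiability. One is a distribution-free bound for convolution powers of the empirical distribution. The other is the square integrability, with respect to $F$, of the low-frequency part of the potential kernel.

Section 2 states the results and Section 3 proves them. Section 4 comments on heavy traffic, the literature and the assumptions.

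## 2. Main results

Let $X,X_1,X_2,\dots$ be independent with law $F\ne\delta_0$ and characteristic function $\varphi$. We write $Ff=\int f\,dF$. Put
$$\tau_+=\inf\{k\ge1:S_k>0\},\qquad \tau_-=\inf\{k\ge1:S_k\le0\}.$$
Let $H_\pm$ be the law of $|S_{\tau_\pm}|$ on $\{\tau_\pm<\infty\}$, and let $V_\pm=\sum_{j\ge0}H_\pm^{*j}$. If $X>0$, then $V_+$ is the ordinary renewal measure. Measures on $[0,\infty)$ are identified with their distribution functions, and
$$f\star\rho(x)=\int_{[0,x]}f(x-y)\,\rho(dy),\qquad \|f\|_z=\sup_{0\le x\le z}|f(x)|.$$
For a finite signed measure on $\mathbb R$ we put $\|\rho\|=\sup_x|\rho(-\infty,x]|$.

Let $\hat F_n$ be the empirical distribution of $X_1,\dots,X_n$. The estimators $\hat H_\pm$ and $\hat V_\pm$ are obtained by replacing $F$ with $\hat F_n$, and are set to zero if $\hat F_n=\delta_0$.

We begin with convolution powers. The usual telescoping argument bounds the error of $\hat F_n^{*k}$ by a multiple of $k/\sqrt n$, which is useless beyond $k=\sqrt n$. We shall need $k$ of order nearly $n$.

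**Theorem 2.1.** *There is an absolute constant $C$ such that, for all $F$, $k$ and $n$,*
$$E\|\hat F_n^{*k}-F^{*k}\|\le C\sqrt{k/n}.$$

Coin tossing shows that this order cannot be improved for $k\le n$. A localized form of the inequality leads to a rate for every walk.

**Theorem 2.2.** *(i) For every $F\neq\delta_0$ and $z<\infty$,*
$$\|\hat H_\pm-H_\pm\|_z+\|\hat V_\pm-V_\pm\|_z=O_P(n^{-1/2}\log^{3/2}n).$$
*(ii) For all $\alpha$ in a residual subset of $(1,2)$, if $F$ is uniform on $\{\pm1,\pm\alpha\}$, then neither $\|\hat H_+-H_+\|_2$ nor $\|\hat V_+-V_+\|_2$ is $O_P(n^{-1/2})$.*

Some arithmetic assumption is therefore needed for a limit theorem. Call $F$ *arithmetic* if it is concentrated on a discrete subgroup of $\mathbb R$. We then choose the unit so that the smallest such group is $\mathbb Z$. Our assumption is:

**(D)** *$F$ is arithmetic, or $\operatorname{Re}(1-\varphi(\xi))\ge\exp(-|\xi|^{1/2})$ for all large $|\xi|$.*

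This is much weaker than Cramér's condition $\limsup_{|\xi|\to\infty}|\varphi(\xi)|<1$. It holds, for example, if $F$ has an absolutely continuous component, or two atoms whose ratio is irrational and not a Liouville number.

We call $F$ *critical* if $EX=0$ and $\sigma^2=EX^2<\infty$. To describe the limit, let
$$P_t=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}F^{*k},\qquad U_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt .$$
For an interval $I$, let $|I|$ be its length, or the number of integers in it if $F$ is arithmetic. Put $I_x^+=(0,x]$ and $I_x^-=[-x,0]$. Let $B$ be the centred Gaussian process on $L^2(F)$ with covariance $F(fg)-Ff\,Fg$. If $F$ is critical, let $W$ be the value of $B$ at the identity function and put $\Gamma=|W|/\sigma^2$. Otherwise put $\Gamma=0$.

**Theorem 2.3.** *Assume (D). For each bounded interval $I$, the functions $x\mapsto U_\lambda(I-x)$, centred under $F$, converge in $L^2(F)$ as $\lambda\downarrow0$ to a limit $\psi_I$. Put*
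$$Z_\pm(x)=B\psi_{I_x^\pm}-\Gamma\,|I_x^\pm|.$$
*Then, for every $0<z<\infty$, jointly in $\ell^\infty[0,z]$,*
$$\sqrt n(\hat V_\pm-V_\pm)\to_{\rm distr}Z_\pm\star V_\pm,\qquad \sqrt n(\hat H_\pm-H_\pm)\to_{\rm distr}Z_\pm-Z_\pm\star H_\pm .$$
*The joint limit is tight. It is Gaussian if and only if $F$ is not critical.*

The theorem requires no moments, no regularity of the tails and no knowledge of whether the walk is recurrent.

**Theorem 2.4.** *If (D) holds and $EX^2<\infty$, then, whatever the mean, the convergence of $\sqrt n(\hat H_\pm-H_\pm)$ holds in $\ell^\infty[0,\infty)$.*

Now let $F_m^*$ be the empirical distribution of $m$ independent draws from $\hat F_n$, and let $H^*_\pm,V^*_\pm$ be the associated quantities. We say that the bootstrap is *consistent* if the conditional law of $\sqrt m(V^*_\pm-\hat V_\pm,\,H^*_\pm-\hat H_\pm)$ converges weakly, in probability, to the limit law of Theorem 2.3.

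**Theorem 2.5.** *Assume (D) and fix $0<z<\infty$.*

*(i) If $m=n$, the bootstrap is consistent if and only if $F$ is not critical.*

*(ii) If $m\to\infty$ and $m/n\to0$, the bootstrap is consistent.*

*If also $EX^2<\infty$, then in the consistent cases the convergence for $H_\pm$ holds on $[0,\infty)$.*

In the consistent cases, uniform bands based on bootstrap quantiles thus have the nominal asymptotic level whenever the supremum norm of the limit has a continuous distribution.

## 3. Proofs

Subsection 3.1 treats convolution powers. In subsection 3.2 the problem is reduced to the harmonic renewal measure, which is split by frequency. High frequencies are handled in subsection 3.3, the only place where (D) enters the estimates. Low frequencies are handled in subsections 3.4 and 3.5. The pieces are assembled in subsection 3.6.

We refer to van der Vaart and Wellner (1996) as VW, and use weak convergence in their sense. Constants $c,C$ are positive and may change from line to line. They are absolute in subsection 3.1 and may depend on $F$ afterwards. We often use the fact that convolution with a probability measure does not increase $\|\cdot\|$.

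### 3.1. Convolution powers

In this subsection $\rho$ is a signed measure of total variation at most 1, with $\|\rho\|\le d$ for some $0<d\le1$. Its distribution function is $g$, and $L=\log(2k/d)$.

**Lemma 3.1.** *Let $r\ge1$, $l\ge0$, $r+l\le k$, and let $R$ have law $F^{*r}$. Then*
$$E\|(\delta_R-F^{*r})*F^{*l}*\rho\|\le Cd\sqrt{Lr/(r+l)}.$$
*If $\rho=\delta_0$, the factor $L$ can be omitted.*

*Proof.* Let $b=1+\lfloor l/r\rfloor\ge(r+l)/(2r)$. The sum $T=S_{r+l}$ contains $b$ independent block sums $R_1=R,R_2,\dots,R_b$ with law $F^{*r}$. Put $N=\lceil k/d\rceil$. Using quantiles, partition the line into at most $2N$ cells, each of which is a point or an interval of probability at most $1/N$ for $T$. Let $T'$ be the cell containing $T$.

By independence, the mutual informations between the $R_i$ and $T'$ sum to at most the entropy of $T'$. By symmetry each is at most $b^{-1}\log(2N)$. Pinsker's inequality gives
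$$E\sum_A|P(T\in A\mid R)-P(T\in A)|\le\sqrt{2b^{-1}\log(2N)},$$
where $A$ runs through the cells. If $|f|\le d$ and $f$ has variation at most 1, then
$$|E[f(T)\mid R]-Ef(T)|\le d\sum_A|P(T\in A\mid R)-P(T\in A)|+\sum_AP(T\in A)\operatorname{osc}_Af .$$
The last sum is at most $1/N\le d/\sqrt b$. The bound holds simultaneously for all $f=g(x-\cdot)$, which proves the first claim.

Let $\rho=\delta_0$; we may assume $b\ge2$. Let $R'$ be an independent copy of $R$, and put $D=|R-R'|$ and $q(u)=P(D\ge u)$. By Esseen's form of the Kolmogorov–Rogozin inequality [Petrov (1995), Chapter 2], $F^{*l}$ gives mass at most $C((b-1)q(u))^{-1/2}$ to each interval of length $u>0$. Hence
$$E\|(\delta_R-F^{*r})*F^{*l}\|\le E\|(\delta_R-\delta_{R'})*F^{*l}\|\le Cb^{-1/2}Eq(D)^{-1/2}.$$
The last expectation is at most 2, because $P(q(D)\le u)\le u$. □

**Proposition 3.2.** *We have $E\|(\hat F_n^{*k}-F^{*k})*\rho\|\le Cd\sqrt{Lk/n}$. If $\rho=\delta_0$, the factor $L$ can be omitted.*

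*Proof.* We may assume $p=k/n\le1$. The measure $\hat F_n^{*k}$ is the conditional law of the sum of the observations at $k$ independent uniform indices. Condition on the pattern of ties among the indices, and suppose that $n_j$ distinct indices occur exactly $j$ times. Let $\hat Q$ be the resulting random law and $Q=E\hat Q$.

For each $x$, $\int g(x-y)\hat Q(dy)$ is a $U$-statistic of degree at most $k$. By the representation of Hoeffding (1963), it is an average over permutations of means of $\lfloor n/k\rfloor$ independent terms. For any probability measure $\pi$ and $x<x'$,
$$\int|g(x'-y)-g(x-y)|^2\,\pi(dy)\le(|\rho|*\pi)(x,x'].$$
So the functions $g(x-\cdot)$ have envelope $d$ and covering numbers at most $C\epsilon^{-2}$ at radius $\epsilon\le 1$ in $L^2(\pi)$. The maximal inequality in VW, Theorem 2.14.1, yields
$$E\|(\hat Q-Q)*\rho\|\le Cd\sqrt{p\log(2/d)}.$$

It remains to bound the bias. The measure $Q$ is the law of $\sum_jjR_j$, where the $R_j$ are independent with laws $F^{*n_j}$. Thus $Q$ is the expectation of the convolution of $F^{*n_1}$ with the measures $\delta_{R_j}^{*j}$, $j\ge2$. Replacing the factors $\delta_{R_j}$ by $F^{*n_j}$ one at a time turns this convolution into $F^{*k}$. Therefore
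$$\|(Q-F^{*k})*\rho\|\le\sum_{j\ge2}j\,E\|(\delta_{R_j}-F^{*n_j})*F^{*n_1}*\rho\| .$$
If $n_1\ge k/2$, Lemma 3.1 bounds this by $Cd\sum_{j\ge2}j\sqrt{Ln_j/k}$, without $L$ if $\rho=\delta_0$. In any case the left side is at most $2d$.

Now average over patterns. We have $En_j\le kp^{j-1}/j!$. Also $E(k-n_1)\le kp$, so $P(n_1<k/2)\le2p$. Jensen's inequality completes the proof. □

### 3.2. The harmonic renewal measure

Let
$$\nu=\sum_{k\ge1}\frac{F^{*k}}k=\int_0^\infty(P_t-e^{-t}\delta_0)\frac{dt}t,\qquad \nu_\pm(x)=\nu(I_x^\pm).$$
The Spitzer–Baxter identities [Feller (1971), XVIII.3] state that, with convolution exponentials on $[0,\infty)$,
$$V_\pm=\exp(\nu_\pm),\qquad \delta_0-H_\pm=\exp(-\nu_\pm).\tag{3.1}$$

We treat the estimator and the bootstrap together. Let $G$ be either $\hat F_n$, in which case $m=n$, or $F_m^*$ with $m\le n$ and $m\to\infty$. Let $\gamma$ be its characteristic function. A superscript $G$ means that $F$ is replaced by $G$. Expectations are unconditional, and
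$$E|(G-F)f|^2\le2F|f|^2/m.\tag{3.2}$$

Put $a=\operatorname{Re}(1-\varphi)$, $J=[-\pi,\pi]$ and $v(y)=E[X^2;|X|\le y]$. Then
$$a(\xi)\ge v(y)\xi^2/3\qquad(|\xi|\le1/y).\tag{3.3}$$
Since $a$ vanishes in $J$ only at 0, we have $a(\xi)\ge c\xi^2$ on $J$. Applying (3.3) to $G$ near zero, and uniform convergence of $\gamma$ on the rest of $J$, we find $c$ such that
$$\Omega_n=\{\operatorname{Re}(1-\gamma(\xi))\ge c\xi^2\text{ for all }\xi\in J\}$$
has probability tending to one. We work on $\Omega_n$ and write $E'$ for expectation restricted to it.

By Esseen's concentration inequality, $P_t$ and $P_t^G$ give mass at most $Ct^{-1/2}$ to unit intervals. Hence $\nu$ and $\nu^G$ give them mass at most $C$. By (3.1) and subadditivity, $V_\pm(z)$ and $V_\pm^G(z)$ are at most $C(1+z)$.

Dropping the subscript on $V$ and $H$, we have
$$V^G-V=(\nu_\pm^G-\nu_\pm)*\int_0^1\exp\big((1-s)\nu_\pm+s\nu_\pm^G\big)\,ds,$$
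$$H^G-H=(V^G-V)*(\delta_0-H)*(\delta_0-H^G).$$
The integrand in the first line is a positive measure whose Laplace transform is a geometric mean of those of $V$ and $V^G$. Evaluating the transforms at $1/(1+z)$ shows that its mass on $[0,z]$ is at most $C(1+z)$. Consequently, for all $z$,
$$\tfrac14\|H^G_\pm-H_\pm\|_z\le\|V^G_\pm-V_\pm\|_z\le C(1+z)\|\nu_\pm^G-\nu_\pm\|_z.\tag{3.4}$$

If $F$ is arithmetic, put $K=\delta_0$. Otherwise let $K$ be a signed measure whose Fourier transform $\widetilde K$ is real, even, smooth, supported in $J$ and equal to 1 on $[-1,1]$. Put $\kappa=\delta_0-K$, so that $\nu=K*\nu+\kappa*\nu$. For a bounded interval $I$,
$$K*\nu(I)=-\int_Jw_I(\xi)\log(1-\varphi(\xi))\,d\xi,\qquad w_I(\xi)=\frac{\widetilde K(\xi)}{2\pi}\int_Ie^{-i\xi x}dx,\tag{3.5}$$
where the last integral is a sum over integers in the arithmetic case. To see this, apply Fourier inversion to $\sum s^kF^{*k}/k$ and let $s\uparrow1$, using the integrability of $\log a$ on $J$. The same formula holds for $G$, with the same $K$.

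Quadratic remainders will be removed by approximation with step functions, as in Grübel and Pitts (1993).

**Lemma 3.3.** *Let $\rho_n$ be random signed measures with total variation $O_P(1)$. If the distribution functions of $\sqrt m\rho_n$ converge in distribution in $\ell^\infty$ to a tight limit, then $\|\rho_n*\rho_n\|=o_P(m^{-1/2})$.*

*Proof.* With probability close to one, the distribution function of $\sqrt m\rho_n$ is within $\epsilon$ of one of finitely many step functions. Convolving such a step function with $\rho_n$ gives $O(\|\rho_n\|)=o_P(1)$. The approximation error contributes at most $\epsilon\,O_P(1)$. □

### 3.3. High frequencies

Put
$$\mathcal E(T)=\int_T^\infty E'\|\kappa*(P_t^G-P_t)\|\,\frac{dt}t .$$

**Proposition 3.4.** *For every $F\ne\delta_0$, $\mathcal E(0)=O(m^{-1/2}\log^{3/2}m)$. Under (D), $\mathcal E(0)=O(m^{-1/2})$ and $\lim_{T\to\infty}\limsup_n\sqrt m\,\mathcal E(T)=0$.*

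*Proof.* We may assume that $F$ is not arithmetic. The density of $K*P_t$ is bounded by $Ct^{-1/2}$. Esseen's smoothing inequality [Petrov (1995), Chapter 5] therefore gives, for $A\ge1$,
$$\|\kappa*P_t\|\le C\int_1^Ae^{-ta(\xi)}\frac{d\xi}\xi+\frac C{A\sqrt t}.$$
Taking $A=1$ gives the bound $Ct^{-1/2}$, and this also holds for $P_t^G$. Under (D), take $A=\frac14\log^2t$; then $a\ge t^{-1/2}$ on $[1,A]$ for large $t$. Thus, with $\ell(t)=\log(e+t)$,
$$\|\kappa*P_t\|\le C\omega(t),\qquad\omega(t)=(1+t)^{-1/2}\ell(t)^{-\beta},$$
where $\beta=0$ in general and $\beta=2$ under (D).

Average Proposition 3.2 over a Poisson number of steps, with $d=\max\{\|\rho\|,(1+t)^{-1}\}$. Writing $\hat P_t$ for the estimator based on $\hat F_n$, we obtain
$$E\|(\hat P_t-P_t)*\rho\|\le C\sqrt{t\ell(t)/n}\,\big(\|\rho\|+(1+t)^{-1}\big).\tag{3.6}$$
Here $C$ depends only on a bound for the total variation of $\rho$.

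The next step lets one half of the sample smooth the error of the other. Fix $t$, put $p=t/n$ and $\epsilon=\sqrt{p\ell(t)}$, and suppose $\epsilon\le1$. For $j\le n$ let
$$M_j=\exp\Big(p\sum_{i\le j}(\delta_{X_i}-\delta_0)\Big),\qquad\Delta_j=E\|\kappa*(M_j-P_{pj})\|.$$
Then $M_j$ is the estimator of $P_{pj}$ from $j$ observations. For $j\ge2$ write $j=i+i'$ with $i,i'\ge j/3$. We have $M_j=M_i*M'$, where $M'$ is a copy of $M_{i'}$ independent of $M_i$, and
$$M_j-P_{pj}=(M_i-P_{pi})*M'+(M'-P_{pi'})*P_{pi}.$$
Apply (3.6) to the first term with $\rho=\kappa*M'$, conditionally on $M'$, and to the second with $\rho=\kappa*P_{pi}$. Since $\omega(s/3)\le C\omega(s)$, this gives
$$\Delta_j\le C_1\epsilon\,(\omega(pj)+\Delta_{i'}).$$
Also $\Delta_1\le C_1\epsilon\,\omega(p)$ by (3.6). If $\epsilon$ is below a suitable constant, induction yields $\Delta_j\le2C_1\epsilon\,\omega(pj)$. For $G=\hat F_n$ we have proved
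$$E\|\kappa*(P_t^G-P_t)\|\le C\sqrt{t\ell(t)/m}\;\omega(t)\qquad\text{for }t\le t_m=cm/\log m.\tag{3.7}$$

In particular $E\|\kappa*\hat P_t\|\le C\omega(t)$ for $t\le t_n$. For the bootstrap, repeat the induction with the resample in place of the sample and $\hat P_t$ in place of $P_t$. At each step, apply (3.6) conditionally on the data and then take expectations. Together with the triangle inequality this gives (3.7) for $G=F_m^*$.

If $\beta=0$, integrate (3.7) up to $t_m$ and use the bound $Ct^{-1/2}$ afterwards. This proves the first claim.

If $\beta=2$, the function $\sqrt{t\ell(t)}\,\omega(t)/t$ is integrable on $(0,\infty)$, so it suffices to show that $\mathcal E(t_m)=o(m^{-1/2})$. The norms of $\kappa*P_t$ and $\kappa*P_t^G$ are nonincreasing in $t$. The range $t_m\le t\le m\log m$ therefore contributes $O(\omega(t_m)\log\log m)$, and the remaining range contributes $O((m\log m)^{-1/2})$. Both are $o(m^{-1/2})$. □

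### 3.4. The potential kernel

For $\lambda>0$ and $y\ge1$ put
$$e_\lambda(\xi,x)=\frac{1-e^{i\xi x}}{\lambda+1-\varphi(\xi)},\qquad b_\lambda(x)=\int_Je_\lambda\,d\xi,\qquad b_\lambda^y(x)=\int_{|\xi|\le1/y}e_\lambda\,d\xi .$$
Both integrals are real. Their pointwise behaviour belongs to classical potential theory [Spitzer (1976), Port and Stone (1969)]. We need convergence in mean square.

**Lemma 3.5.** *For every $F\ne\delta_0$, $b_\lambda$ converges in $L^2(F)$ as $\lambda\downarrow0$. If $EX^2<\infty$, then $|b^y_\lambda(x)|\le C|x|$ for all $\lambda,y,x$.*

*Proof.* Suppose first that $EX^2<\infty$. Then
$$|\operatorname{Re}e_\lambda|\le\frac{1-\cos\xi x}{c\xi^2}+|x|\,\frac{|\xi\operatorname{Im}\varphi(\xi)|}{|1-\varphi(\xi)|^2}.$$
The last fraction is bounded on $J$ if $EX\ne0$. It is integrable if $EX=0$, because $\int_{\mathbb R}|\sin\xi X-\xi X|\,|\xi|^{-3}d\xi=CX^2$. Both claims follow by dominated convergence.

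Now let $EX^2=\infty$, and fix $y_0\ge1$ with $v(y_0)>0$. For $y\ge y_0$, replace the small steps by a Brownian motion, that is, put
$$\chi(\xi)=\lambda+E[1-e^{i\xi X};|X|>y]-i\xi E[X;|X|\le y]+v(y)\xi^2/2.$$
Then
$$\operatorname{Re}\chi\ge\max\{a,\,v(y)\xi^2/2\},\qquad|\chi-(\lambda+1-\varphi)|\le y\,v(y)|\xi|^3/6.$$
The integrable function $1/\chi$ is the Fourier transform of a continuous resolvent density $u$ of a Lévy process. The ratio $u(x)/u(0)$ is the Laplace transform of the hitting time of $x$, so $u(x)\le u(0)$ [Bertoin (1996), Section II.5]. Thus $\tilde b(x)=\int_{\mathbb R}(1-e^{i\xi x})\chi^{-1}d\xi$ is nonnegative, and
$$0\le\tilde b(x)\le\tilde b(x)+\tilde b(-x)\le2\int_{\mathbb R}\frac{1-\cos\xi x}{\operatorname{Re}\chi}\,d\xi .$$
Comparing $b^y_\lambda$ with $\tilde b$, we get
$$|b_\lambda^y(x)|\le2\int_{|\xi|\le1/y}\frac{1-\cos\xi x}{a(\xi)}d\xi+\frac y3\int_{|\xi|\le1/y}\frac{|\xi||1-e^{i\xi x}|}{a(\xi)}d\xi+\frac{24y}{v(y)}.\tag{3.8}$$

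*Pointwise convergence.* By (3.3) and (3.8), $|b_\lambda^y(y)|\le Cy/v(y)$. For $|x|\le y$, Taylor's formula and (3.3) give $|b^y_\lambda(x)-(x/y)b^y_\lambda(y)|\le C|x|/v(y)$. Hence $|b_\lambda^y(x)|\le C|x|/v(y)$, which tends to zero as $y\to\infty$, uniformly in $\lambda$. Since $b_\lambda(x)-b_\lambda^y(x)$ converges for each fixed $y$, so does $b_\lambda(x)$.

*Domination.* The difference $b_\lambda-b_\lambda^{y_0}$ is uniformly bounded. In (3.8) with $y=y_0$, the second term belongs to $L^2(F)$ by Minkowski's inequality, since $E|1-e^{i\xi X}|^2=2a(\xi)$. It remains to show that $Eh(X)^2<\infty$, where
$$h(x)=\int_0^{1/y_0}\frac{1-\cos\xi x}{a(\xi)}\,d\xi .$$
This function is bounded for $|x|\le y_0$. For $|x|>y_0$, the range $\xi\le1/|x|$ contributes at most $C|x|/v(|x|)$, and
$$E[X^2/v(|X|)^2;|X|>y_0]=\int_{(y_0,\infty)}v^{-2}dv<\infty.$$

Let $h_1(x)$ be the contribution of $\xi>1/|x|$. Put
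$$q(y)=P(|X|>y),\qquad M(y)=v(y)+y^2q(y)=E\min(X^2,y^2).$$
Then $M$ is absolutely continuous with $M'=2yq$, and $M(y)/y^2$ is nonincreasing. We claim that, for $y\ge y_0$,
$$\int_{1/(2y)}^{1/y}\frac{d\xi}{a(\xi)}\le C\min\{y/v(y),\,q(y)^{-1/2}\}\le CyM(y)^{-1/4}.\tag{3.9}$$
The bound $Cy/v(y)$ follows from (3.3). For the other, note that on this range
$$2a(\xi)\ge cy^{-2}+q(y)E\big[1-\cos\xi X\bigm||X|>y\big].$$
By Jensen's inequality we may replace $X$ by a fixed $x$ with $|x|>y$. The range is covered by full periods of $\cos\xi x$ of total length at most $C/y$, and the mean of $1/(s+t(1-\cos))$ over a period is $(s(s+2t))^{-1/2}$. This gives $Cq(y)^{-1/2}$. The last inequality in (3.9) uses $M\ge v\ge v(y_0)$.

Sum (3.9) over dyadic ranges, using $M(y')\ge(y'/y)^2M(y)$ for $y'\le y$. The result is
$$A(y):=\int_{1/y}^{1/y_0}\frac{d\xi}{a(\xi)}\le CyM(y)^{-1/4}.$$
For $\xi=1/y$, (3.3) also gives
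$$\frac{E[1-\cos\xi X;|X|>y]}{a(\xi)}\le\min\Big\{1,\frac{6y^2q(y)}{v(y)}\Big\}\le\frac{7y^2q(y)}{M(y)}.$$
Write $h_1^2$ as twice an integral over ordered pairs of frequencies, and bound the numerator at the larger frequency by 2. We obtain
$$Eh_1(X)^2\le C\int_{y_0}^\infty\frac{q(y)}{M(y)}A(y)\,dy\le C\int_{y_0}^\infty M'M^{-5/4}dy<\infty .\qquad\square$$

### 3.5. Low frequencies

Take $\lambda=1/m$ and, with principal logarithms, put
$$\Lambda=\log(1-\varphi)-\log(1-\gamma),\qquad u_\lambda=\frac{\gamma-\varphi}{\lambda+1-\varphi},\qquad r=\Lambda-u_\lambda .$$
By (3.5), $K*(\nu^G-\nu)(I)=\int_Jw_I\Lambda\,d\xi$. The term $u_\lambda$ is linear in $G-F$, and the corner comes from $r$.

If $F$ is critical, put $W_m=\sqrt m\int x\,G(dx)$ and $\Gamma_m=|W_m|/\sigma^2$. Otherwise put $\Gamma_m=0$.

**Proposition 3.6.** *For $\xi\in J\setminus\{0\}$ and $s=\sqrt m\,\xi$,*
$$E'|r(\xi)|\le C\min\{|s|^{-1/2},s^{-2}\},\qquad E'|\Lambda(\xi)|\le C/|s|.\tag{3.10}$$
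*For each $z$, uniformly over intervals $I\subset[-z,z]$,*
$$\sqrt m\int_Jw_Ir\,d\xi=-\Gamma_m|I|+o_P(1).$$

*Proof.* Put $y=m|1-\varphi(\xi)|\ge cs^2$ and $u=(\gamma-\varphi)/(1-\varphi)$, so that $\Lambda=-\log(1-u)$. Apply (3.2) to $1-e^{i\xi x}$, and use $|\lambda+1-\varphi|^2\ge\lambda^2+|1-\varphi|^2$. This gives
$$E|u|^2\le\frac4y,\qquad E|u_\lambda|^2\le\frac{4y}{1+y^2},\qquad|u-u_\lambda|\le\frac{|u|}y .$$
If $|u|\le1/2$, then $|\Lambda-u|\le|u|^2$. The event $|u|>1/2$ has probability at most $\min\{1,16/y\}$, and on $\Omega_n$ we always have
$$|\Lambda|\le\pi+\log(1+|u|)+\log^+\big(y/(cs^2)\big).$$
Using $\log^+t\le t$, we get $E'|r|\le Cs^{-2}$ for $|s|\ge1$. Using $\log^2(1+t)\le Ct$ and $(\log^+t)^2\le C\sqrt t$, we get $E'|r|^2\le C(1+1/|s|)$ for all $s$. These bounds prove (3.10). They also show that $r(s/\sqrt m)$ is uniformly integrable on $\Omega_n$ for each fixed $s\ne0$.

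Fix such an $s$. If $F$ is not critical, then $|1-\varphi(\xi)|/\xi^2\to\infty$ as $\xi\to0$. This follows from (3.3) when $EX^2=\infty$, and from $EX\neq0$ otherwise. Hence $y\to\infty$ and $r(s/\sqrt m)\to0$ in probability.

If $F$ is critical, then at $\xi=s/\sqrt m$
$$m(1-\varphi)\to\sigma^2s^2/2,\qquad m(\gamma-\varphi)=isW_m+o_P(1).$$
The second relation follows from (3.2), since $E|e^{i\xi X}-1-i\xi X|^2=o(\xi^2)$. Thus $\operatorname{Re}u_\lambda=o_P(1)$ and
$$\operatorname{Re}r(s/\sqrt m)=-\tfrac12\log(1+4\Gamma_m^2/s^2)+o_P(1).$$

This last formula therefore holds in both cases. Since $E\Gamma_m^2\le C$, the logarithm is also uniformly integrable and satisfies the first bound in (3.10). Now $r(-\xi)=\overline{r(\xi)}$, so dominated convergence in $s$ gives
$$\sqrt m\int_Jr\,d\xi=-\frac12\int_{\mathbb R}\log(1+4\Gamma_m^2/s^2)\,ds+o_P(1)=-2\pi\Gamma_m+o_P(1).$$
Finally, $w_I(0)=|I|/(2\pi)$ and $|w_I(\xi)-w_I(0)|\le C_z|\xi|$, while (3.10) gives $\sqrt m\int_J|\xi|E'|r|\,d\xi\to0$. □

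### 3.6. Proofs of the theorems

**Proof of Theorem 2.1.** This is Proposition 3.2 with $\rho=\delta_0$. □

**Proof of Theorems 2.3 and 2.5.** Put $\alpha_m=\sqrt m(G-F)$. Intervals $I$ range over $[-z,z]$. The linear low-frequency term is
$$\sqrt m\int_Jw_Iu_\lambda\,d\xi=-w_I(0)\,\alpha_mb_\lambda-\int_J\frac{w_I(\xi)-w_I(0)}\xi\,\alpha_m\big(\xi e_\lambda(\xi,\cdot)\big)\,d\xi.\tag{3.11}$$
By Lemma 3.5, $b_\lambda$ converges in $L^2(F)$. By dominated convergence, $\xi e_\lambda$ converges in $L^2(d\xi\times F)$, since $\xi^2a/|1-\varphi|^2$ is bounded on $J$. Replace $b_\lambda$ by its limit, and replace $\xi e_\lambda$ by a finite sum $\sum g_i(\xi)f_i(x)$ within $\epsilon$ of its limit. By (3.2), the expected supremum over $I$ of the resulting change in (3.11) is $O(\epsilon)+o(1)$.

For the high frequencies, Taylor's formula gives
$$\|P_t^G-P_t-t(G-F)*P_t\|\le\tfrac12t^2\|(G-F)^{*2}\|.$$
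By Lemma 3.3 and Proposition 3.4, $\sqrt m\,\kappa*(\nu^G-\nu)$ is therefore approximated by $\alpha_m*\kappa*\int_0^TP_t\,dt$ when $T$ is large.

We have found linear maps $L_j$ such that, for every $\epsilon>0$,
$$\lim_j\limsup_nP\Big(\sup_I\Big|\sqrt m(\nu^G-\nu)(I)+\Gamma_m|I|-L_j(\alpha_m)(I)\Big|>\epsilon\Big)=0.\tag{3.12}$$
Each $L_j$ depends continuously on the distribution function of $\alpha_m$ and on finitely many integrals $\alpha_mf$ with $f\in L^2(F)$.

Take $G=\hat F_n$. Donsker's theorem gives $L_j(\alpha_n)\to_{\rm distr}L_j(B)$, jointly in $j$ and with $\Gamma_n\to_{\rm distr}\Gamma$. By (3.12), the sequence $L_j(B)$ is Cauchy in probability. Its limit $L(B)$ is tight and centred Gaussian, and
$$\sqrt n(\nu^G-\nu)\to_{\rm distr}\Phi(B),\qquad\Phi(B)(I)=L(B)(I)-\Gamma|I|.$$

To identify $L(B)$, note that (3.11) equals $\alpha_m$ applied to $x\mapsto K*U_\lambda(I-x)$. We have shown that this function converges in $L^2(F)$ modulo constants. The Cauchy property shows the same for $(\kappa*\int_0^TP_t\,dt)(I-x)$ as $T\to\infty$, and hence for its Abel means $\kappa*U_\lambda(I-x)$. Thus $\psi_I$ exists and $L(B)(I)=B\psi_I$.

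For the bootstrap let $\theta=\lim m/n\in\{0,1\}$. Jointly with the original empirical process, $\alpha_m$ converges to $B'+\theta B$, where $B'$ is an independent copy of $B$ (VW, Section 3.6). Independent resamples give independent copies $B'$. By (3.12), $\sqrt m(\nu^G-\nu)$ converges jointly to $\Phi(B'+\theta B)$.

Now let $\eta=\nu_\pm^G-\nu_\pm$, restricted to $[0,z]$. Its total variation is bounded, so $\exp(\pm\eta)-\delta_0\mp\eta$ is the convolution of $\eta^{*2}$ with a measure of bounded total variation. Lemma 3.3 and (3.1) give, in $\|\cdot\|_z$,
$$V_\pm^G-V_\pm=\eta\star V_\pm+o_P(m^{-1/2}),\qquad H_\pm^G-H_\pm=\eta-\eta\star H_\pm+o_P(m^{-1/2}).$$
This proves the convergence in Theorem 2.3, with a Gaussian limit when $F$ is not critical.

If $F$ is critical, then $Z_-\star V_-(z)=N+c_1W-c_2|W|$, where $N$ is centred normal and independent of $W$, $c_1$ is real and $c_2>0$. The variable $c_1W-c_2|W|$ is neither normal nor constant. By Cramér's decomposition theorem the sum is not normal.

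The bootstrap process converges to the same linear image of $\Phi(B'+\theta B)-\theta\Phi(B)$. This equals $\Phi(B')$ if $\theta=0$ or if $F$ is not critical. In those cases the estimator and two bootstrap replicates converge jointly to three independent copies of the limit. That property is equivalent to conditional weak convergence in probability [Bücher and Kojadinovic (2019)].

If $F$ is critical and $m=n$, the unconditional limit of $\sqrt n(V_-^*-\hat V_-)(z)$ has mean $-c_2(\sqrt2-1)E|W|$. The limit in Theorem 2.3 has mean $-c_2E|W|$, so the bootstrap is inconsistent. The assertion about $[0,\infty)$ is covered by the next proof. □

**Proof of Theorem 2.4.** We again allow either choice of $G$. Let $z\ge1$ and $I\subset[-z,z]$. Use $|w_I(\xi)-w_I(0)|\le Cz^2|\xi|$ for $|\xi|\le1/z$, and $|w_I(\xi)|\le C/|\xi|$ elsewhere. Then
$$\Big|\int_Jw_I\Lambda\Big|\le Cz\Big(|(G-F)b^z_\lambda|+\int_J|r|\Big)+Cz^2\int_{|\xi|\le1/z}|\xi\Lambda|+C\int_{1/z<|\xi|\le\pi}\frac{|\Lambda|}{|\xi|}.$$
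By (3.2), Lemma 3.5 and (3.10), the right side has $E'$-mean at most $Cz/\sqrt m$. Adding the high frequencies and applying (3.4), we obtain
$$E'\|V_\pm^G-V_\pm\|_z\le Cz^2/\sqrt m\qquad(z\ge1).\tag{3.13}$$

The duality lemma [Feller (1971), XII.2] gives $H_+(x,\infty)=\int V_-[0,y-x)\,F(dy)$. Hence, for $x\ge z$,
$$|(H_+^G-H_+)(x,\infty)|\le\Big|\int V_-[0,y-x)\,(G-F)(dy)\Big|+\int_{y>z}\|V_-^G-V_-\|_y\,G(dy).$$

The integrands in the first term form a linearly ordered class with envelope $Cy1_{\{y>z\}}$. By VW, Theorem 2.14.1, applied twice for the bootstrap, its supremum over $x\ge z$ has mean at most $C(E[X^2;X>z]/m)^{1/2}$.

For the second term we use Daniels' inequality [see Shorack and Wellner (1986)]: with probability at least $1-1/A$, we have $\hat F_n(y,\infty)\le AF(y,\infty)$ for all $y$. Applying it twice, we see that with probability at least $1-2/A$ we have $Gf\le A^2Ff$ for all nonnegative nondecreasing $f$. On that event the second term is at most
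$$A^2\int_{y>z}\|V_-^G-V_-\|_y\,F(dy).$$
By (3.13) this has $E'$-mean at most $CA^2E[X^2;X>z]/\sqrt m$.

It follows that $\sqrt m\sup_{x\ge z}|(H^G_+-H_+)(z,x]|$ tends to zero in probability as $n\to\infty$ and then $z\to\infty$. The same argument applies to $H_-$. Convergence on bounded intervals therefore extends to $[0,\infty)$, jointly for the estimator and the bootstrap replicates. □

**Proof of Theorem 2.2.** The treatment of (3.11) and Proposition 3.6 did not use (D). The low frequencies thus contribute $O_P(n^{-1/2})$ for every $F$. Part (i) follows from Proposition 3.4 and (3.4).

For (ii), let $p$ be a strictly positive probability vector on the four steps, and let $p_0$ be the uniform vector. Write $S_k=A_k+\alpha N_k$, where $A_k$ and $N_k$ are the net numbers of steps of the two lengths. Then $\nu_+(\sqrt2)$ equals
$$f_\alpha(p)=\sum_kk^{-1}P_p(0<A_k+\alpha N_k\le\sqrt2).$$
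The terms are $O(k^{-3/2})$ uniformly in $\alpha$, by the Kolmogorov–Rogozin inequality. At a rational $\alpha_0$, the one-sided limits in $\alpha$ therefore exist, and their difference is
$$\Delta(p)=\sum_kk^{-1}E_p[\operatorname{sgn}N_k;\,A_k+\alpha_0N_k=0].$$
By symmetry, $\Delta(p_0)=0$.

Write $p(\pm1)=\varrho\,p'(1)e^{\pm s}$ and $p(\pm\alpha)=\varrho\,p'(\alpha)e^{\pm t}$, with $p'$ a symmetric probability vector. With $w=t-\alpha_0s$,
$$\Delta(p)=\sum_kk^{-1}\varrho^kE_{p'}[\sinh(w|N_k|);\,A_k+\alpha_0N_k=0].$$
All terms have the sign of $w$. For the vector $\hat p$ of sample frequencies, $\varrho\to1$ and $p'\to p_0$ in probability, and $\sqrt n\,w$ has a nondegenerate normal limit.

Under $p_0$, the pair $(A_k,N_k)$ is a planar simple random walk. By the local limit theorem, for large even $k$, the line $A+\alpha_0N=0$ contains at least $c\sqrt k$ points with $|N|\ge\sqrt k$ and probability at least $c/k$. Hence
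$$\sum_kk^{-1}E_{p_0}[|N_k|;\,A_k+\alpha_0N_k=0]=\infty.$$
Keeping any finite number of terms in the series for $\Delta(\hat p)$, we conclude that $\sqrt n|\Delta(\hat p)|\to\infty$ in probability.

Fix an integer $j$. For some $n\ge j$, at least one of the two one-sided limits $f$ satisfies
$$P\big(\hat p\text{ is strictly positive},\ \sqrt n|f(\hat p)-f(p_0)|>j\big)>1/3.$$
Since $\hat p$ takes finitely many values and its law does not depend on $\alpha$, this inequality holds for $f_\alpha$ on an open interval with endpoint $\alpha_0$. Thus it holds, for some $n\ge j$, on a dense open set of $\alpha$. On the intersection of these sets over $j$, the error in estimating $\nu_+(\sqrt2)$ is not $O_P(n^{-1/2})$.

Finally, $\nu_+=\sum_{j\ge1}H_+^{*j}/j$, so with $G=\hat F_n$,
$$\nu_+^G-\nu_+=(\hat H_+-H_+)*\int_0^1\sum_{j\ge0}\big((1-s)H_++s\hat H_+\big)^{*j}ds.$$
With probability tending to one, both ladder laws give mass at least $1/5$ to the point 1. The integral then has bounded mass on $[0,2]$. This proves the claim for $H_+$, and the first inequality in (3.4) gives it for $V_+$. □

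## 4. Comments

### 4.1. Heavy traffic

The corner belongs to the functional itself, and it affects all drifts of order $n^{-1/2}$. Let $F$ be critical and satisfy (D). Put $G=(1+g/\sqrt n)F$, where $g$ is bounded and $Fg=0$. Then $G$ has mean $\mu/\sqrt n$, with $\mu=E[Xg(X)]$.

The proof of (3.12) applies to this deterministic $G$. Inequality (3.2) holds with another constant. Moreover, $P_t^G$ is the convolution of $P_{t/2}$ with a compound Poisson law of intensity $t(G-F/2)$. The Hellinger bound for Poisson processes puts this law within $C\sqrt{t/n}$ of $P_{t/2}$ in total variation, which gives (3.7). Hence
$$\sqrt n(\nu^G-\nu)(I)\to F(g\psi_I)-|I|\,|\mu|/\sigma^2 .$$
When the observations come from $G$, Le Cam's third lemma now shows that $\sqrt n$ times the error in estimating $\nu^G(I)$ converges in distribution to
$$B\psi_I-|I|\,(|W+\mu|-|\mu|)/\sigma^2.$$
This family connects the critical limit at $\mu=0$ with Gaussian limits as $\mu\to\pm\infty$.

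### 4.2. Other work

Frees (1986) estimated the renewal function by a sum of $U$-statistics. Politis and Pitts (2000) continued the plug-in approach for renewal-type equations. The functional treatment of the Wiener–Hopf factorization for a stable queue is due to Grübel and Pitts (1992), and its statistical use to Pitts (1994). A recent preprint on Markov chains with known structure (arXiv:2612.43484) obtains a plug-in limit theorem for equilibrium expectations of that queue under a third moment. Ladder heights near zero drift were studied within exponential families by Siegmund (1979) and Chang (1992). We know of no earlier limit theorem for the empirical factors of a general oscillating walk.

Theorem 2.4 also covers the stable queue when differences of service and interarrival times are observed. If $EX<0$, the stationary waiting time law is $(1-H_+(\infty))V_+$, and $V_+$ is a finite measure. The identity $\hat V_+-V_+=(\hat H_+-H_+)*V_+*\hat V_+$, used twice together with Lemma 3.3, gives a Gaussian limit in the supremum norm on $[0,\infty)$ under (D) and a second moment.

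Theorem 2.1 can be read as a statement about resampling $k$ out of $n$ summands. Without replacement, the corresponding bound follows from Hoeffding's blocking, as in subsampling theory [Politis and Romano (1994)]. With replacement, general statistics require $k^2=o(n)$ or an assumption on the effect of ties [Bickel, Götze and van Zwet (1997)]. Lemma 3.1 controls ties for sums under every law. Its entropy argument is of the kind used by Kaimanovich and Vershik (1983) for random walks on groups. The failure of the bootstrap at a corner, and its repair by smaller resamples, are familiar in other problems [Dümbgen (1993)].

### 4.3. The assumptions

The variance assumption in Theorem 2.4 cannot simply be omitted. For integer steps $X\ge-1$ with negative mean, $H_+(\infty)=EX^+/P(X=-1)$, and the plug-in error for this quantity is not $O_P(n^{-1/2})$ when $EX^2=\infty$.

Theorem 2.2(ii) shows that (D) cannot be omitted from Theorem 2.3. We do not claim that (D) is necessary, or that the power $3/2$ in Theorem 2.2(i) is optimal. Our results concern the ladder renewal functions, and they do not contain the weighted theorem of Grübel and Pitts (1993) for the two-sided renewal function.

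### 4.4. Summary

On bounded intervals and under (D), the error of the empirical harmonic renewal measure is, to first order, a linear statistic minus a multiple of length. The multiple is the absolute sample mean divided by $\sigma^2$ for a centred walk with finite variance, and zero for every other walk. The limit laws of both Wiener–Hopf factors, and the behaviour of the bootstrap, follow from this expansion.

## References

BERTOIN, J. (1996). *Lévy Processes*. Cambridge Univ. Press.

BICKEL, P. J., GÖTZE, F. and VAN ZWET, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. *Statist. Sinica* **7** 1–31.

BÜCHER, A. and KOJADINOVIC, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. *J. Theoret. Probab.* **32** 1145–1165.

CHANG, J. T. (1992). On moments of the first ladder height of random walks with small drift. *Ann. Appl. Probab.* **2** 714–738.

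DÜMBGEN, L. (1993). On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* **95** 125–140.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

FREES, E. W. (1986). Nonparametric renewal function estimation. *Ann. Statist.* **14** 1366–1378.

GRÜBEL, R. and PITTS, S. M. (1992). A functional approach to the stationary waiting time and idle period distributions of the GI/G/1 queue. *Ann. Probab.* **20** 1754–1778.

GRÜBEL, R. and PITTS, S. M. (1993). Nonparametric estimation in renewal theory I: the empirical renewal function. *Ann. Statist.* **21** 1431–1451.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KAIMANOVICH, V. A. and VERSHIK, A. M. (1983). Random walks on discrete groups: boundary and entropy. *Ann. Probab.* **11** 457–490.

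PETROV, V. V. (1995). *Limit Theorems of Probability Theory*. Oxford Univ. Press.

PITTS, S. M. (1994). Nonparametric estimation of the stationary waiting time distribution function for the GI/G/1 queue. *Ann. Statist.* **22** 1428–1446.

POLITIS, D. N. and ROMANO, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* **22** 2031–2050.

POLITIS, K. and PITTS, S. M. (2000). Nonparametric estimation in renewal theory II: solutions of renewal-type equations. *Ann. Statist.* **28** 88–115.

PORT, S. C. and STONE, C. J. (1969). Potential theory of random walks on Abelian groups. *Acta Math.* **122** 19–114.

SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

SIEGMUND, D. (1979). Corrected diffusion approximations in certain random walk problems. *Adv. in Appl. Probab.* **11** 701–719.

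SPITZER, F. (1976). *Principles of Random Walk*, 2nd ed. Springer, New York.

*Statistical inference for Markov chains with known structure*. Preprint, arXiv:2612.43484.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
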